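# Tackling Unknown Client Speeds in FL: What Loss-Based Aggregation Can and Cannot Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Federated Learning (FL), devices of unequal speed perform unequal amounts of local work, and averaging their models optimizes the wrong objective. Ben Mansour, Carenini and Duplessis proposed to address heterogeneity through aggregation coefficients computed from the clients' losses. Their guarantee is a $1/T$ term plus a non-vanishing learning error. We determine how far this approach can go when the speeds are unknown and the server sees only losses and aggregated models. With $N$ clients, no deterministic strategy improves on the worst-case error floor of FedAvg by more than a constant factor during the first $N/4-1$ rounds. Randomized strategies remove the floor. After a burn-in, their minimax error is $\Theta(\kappa\delta^2\Gamma/T^2)$ until $T$ is of order $\sqrt N$, and geometric convergence is possible afterwards. Here $\kappa$ is the condition number, $\delta\le1/2$ the spread of the speeds, and $\Gamma$ the data heterogeneity.

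## 1. Introduction

Federated Learning trains a model on data that stay on the devices that collected them [McMahan et al. (2017)]. A server broadcasts a model, the clients improve it locally, and the server combines the results. Individual updates are sensitive, so the combination is often computed by secure aggregation, which discloses only a weighted sum [Bonawitz et al. (2017)].

The server still chooses the weights, and the clients' losses are an inexpensive guide. Mohri et al. (2019) used them to optimize a worst-case mixture of clients. Cho et al. (2020) then analysed client selection biased towards high losses. Ben Mansour et al. (2023) carried that analysis over to aggregation coefficients. They derived the strategies FedMax, FedMax($k$) and FedSoftMax, with the aim of handling heterogeneity in both data and local updates.

Algorithm 1 describes a protocol containing these three strategies, and Table 1 collects the notation.

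> **Algorithm 1: Loss-Based Federated Learning Protocol**
>
> For $t=0,\dots,T-1$:
> 1. The server broadcasts $w_t$ and receives $f_i(w_t)$ from every client $i$.
> 2. It chooses a learning rate $\eta_t\ge0$ and a probability vector $\alpha_t$.
> 3. It receives $\bar w_t=\sum_i\alpha_t^i\,U_i(w_t,\eta_t)$.
> 4. It chooses $w_{t+1}$.
>
> Return $w_T$.

| Notation | Meaning |
|---|---|
| $F_i$, $F=\frac1N\sum_iF_i$ | local and global losses, with minima $F_i^\star$, $F^\star$ |
| $f_i=F_i-F_i^\star$ | excess loss of client $i$ |
| $U_i(w,\eta)$ | model of client $i$ after local training from $w$ |
| $\Delta(w)=F(w)-F^\star$ | error |
| $\Gamma=F^\star-\frac1N\sum_iF_i^\star$ | data heterogeneity |
| $\Gamma_0=\Gamma+\Delta(w_0)$ | average initial excess loss |

*Table 1: Notation.*

### 1.1 The Challenge from Unknown Speeds

If client $i$ completes a fraction $s_i$ of the requested work, its effective coefficient is proportional to $\alpha_t^is_i$. Wang et al. (2020) identified the resulting *objective inconsistency* and proved an error floor for uncorrected averaging. Their remedy, FedNova, normalizes each update by the local work, which must therefore be known. Related corrections for uneven participation use observed participation records [Wang and Ji (2024)], and inexact corrections again give guarantees with a floor [Morishita (2026)].

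We ask whether the losses alone can replace knowledge of the speeds, and at what cost in rounds. To our knowledge, neither a floor-free guarantee nor a lower bound against all strategies was known in this setting. Testing one client per round and averaging over the tested clients suggests a sampling error of order $1/T$. The correct order is $1/T^2$.

The closest phenomenon we know is due to Amsel et al. (2025). They learn a matrix from a known $q$-dimensional linear family using $\tilde O(\sqrt q)$ two-sided matrix-vector products. In our problem both the gradients and their scalings are unknown, so their bounds do not apply. Unknown diagonal gains also occur in self-calibration [Ling and Strohmer (2016)].

## 2. Tackling Unknown Speeds in FL: The Theoretical Side

### 2.1 Framework of Analysis & Preliminaries

**Assumption 1** (*smoothness*). Each $F_i$ is $L$-smooth.

**Assumption 2** (*strong convexity*). Each $F_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

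**Assumption 3** (*unknown speeds*). Client $i$ has a fixed speed $s_i\in[1-\delta,1]$ and a fixed number $E_i\ge1$ of local steps. It obtains $U_i(w,\eta)$ by $E_i$ exact gradient steps of size $\eta s_i/E_i$ from $w$.

Assumption 3 covers both unequal step counts and unequal local learning rates. We do not assume bounded gradients.

An *instance* consists of the dimension, $w_0$, and the triples $(F_i,s_i,E_i)$. A *strategy* knows $N,L,\mu,\delta,T$ and the dimension. Its choices in Algorithm 1 are arbitrary Borel functions of its observations and, if it is randomized, of a random seed. It is *plain* if $w_{t+1}=\bar w_t$ always.

FedAvg, FedMax, FedMax($k$) with fixed tie-breaking, and FedSoftMax with any temperature schedule are plain and deterministic.

We will repeatedly use the standard facts
$$\|\nabla F_i\|^2\le2Lf_i,\qquad 2\mu\Delta\le\|\nabla F\|^2,\qquad \tfrac1N\textstyle\sum_if_i=\Gamma+\Delta.\tag{1}$$

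Two lemmas describe what the server can learn at a point $w$. Put $g_i=\nabla F_i(w)$ and $v(a)=\sum_ia_is_ig_i$.

**Lemma 1** (*probing*). *For any $a\in\mathbb R^N_{\ge0}$, one plain round and the following loss report determine $v(a)$ and all the numbers $\langle g_i,v(a)\rangle$ to any prescribed accuracy. The model moves by an arbitrarily small amount.*

Each pair of probes gives a linear equation in the speeds:
$$\langle v(a),v(a')\rangle=\sum_is_i\,a_i\langle g_i,v(a')\rangle.$$
Thus $k$ rounds give of order $k^2$ equations. These may be redundant, so the speeds need not be identifiable from them. The next lemma holds regardless.

**Lemma 2** (*calibration*). *Let $q$ be a probability vector supported on at most $k^2$ clients, and let $\varepsilon>0$. In $3k$ randomized plain rounds, which move the model by at most $\varepsilon$, the server can find $\beta\in\mathbb R^N_{\ge0}$ such that*
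$$\mathbb E\Big\|v(\beta)-\sum_iq_ig_i\Big\|^2\le\varepsilon^2.$$
*Moreover, $\sum_i\beta_is_i\le4$ and $\sum_i\beta_is_if_i(w)\le4\sum_iq_if_i(w)$ always hold.*

### 2.2 Main Theorem and Consequences

All proofs are in the appendices. The letters $c,C$ denote positive absolute constants.

**Theorem 3.** *Let $\kappa\ge2$, $\delta\in(0,1)$ and $T\ge1$. Under Assumptions 1–3, the following statements hold.*

*(a) If $N\ge4T+4$, then for every deterministic strategy there is an instance with*
$$\Delta(w_T)\ge c\min\{\delta,\kappa\delta^2\}\,\Gamma_0>0.$$

*(b) If $N\ge CT^2$, then for every randomized strategy there is a quadratic instance with*
$$\mathbb E\Delta(w_T)\ge c\,\frac{\min\{\kappa,T\}\,\delta^2}{T^2}\,\Gamma_0>0.$$

*(c) There is a randomized strategy that, on every instance, satisfies*
$$\mathbb E\Delta(w_T)\le C\,\frac{\kappa\delta^2\Gamma}{T^2}+Ce^{-cT/\kappa}\,\Gamma_0.$$
*A variant satisfies $\mathbb E\Delta(w_T)\le Ce^{-cT/(\kappa+\sqrt N)}\,\Gamma_0$.*

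*(d) There is a plain randomized strategy that, on every instance, satisfies*
$$\mathbb E\Delta(w_T)\le C\,\frac{\kappa^3\Gamma}{(1-\delta)^2T^2}+Ce^{-c(1-\delta)T/\kappa^{3/2}}\,\Gamma_0.$$

The instances in (a) and (b) have dimension $O(T)$ and $E_i=1$, so client drift plays no part in them.

**Corollary 4.** *If $C\kappa\log(\kappa/\delta)\le T\le c\sqrt N$, then*
$$\inf_{\text{strategies}}\ \sup_{\text{instances with }\Gamma_0>0}\ \frac{\mathbb E\Delta(w_T)}{\Gamma_0}=\Theta\Big(\frac{\kappa\delta^2}{T^2}\Big).$$

**Remark 5** (*FedAvg matches part (a)*). With $E_i=1$ and $\eta=1/L$, FedAvg converges linearly to the minimizer $w_s$ of $\sum_is_if_i$. Comparing $w_s$ with the minimizer of $F$ gives $(1-\delta)(\Gamma+\Delta(w_s))\le\Gamma$. Also, $\nabla F(w_s)=\frac1N\sum_i(1-s_i)\nabla F_i(w_s)$. By (1), these two facts give
$$\Delta(w_s)\le\frac{\min\{\delta,\kappa\delta^2\}}{1-\delta}\,\Gamma.$$
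For $\delta\le1/2$, no deterministic use of the losses improves on this worst-case order within $N/4-1$ rounds.

**Remark 6** (*the learning error*). Ben Mansour et al. (2023) bound the error by $\mathcal V/(T+\gamma)+\mathcal E$. Their term $\mathcal E$ is $O(\kappa\Gamma(\Pi/\pi-1))$, where $\Pi/\pi$ is the ratio of the largest to the smallest relative coefficient. Unknown speeds give FedAvg an effective ratio of up to $1/(1-\delta)$. By (a), a floor is then unavoidable for all their strategies in large populations. By (d), it can be removed by choosing only coefficients and learning rates. By (b), the resulting order $T^{-2}$ cannot be improved.

### 2.3 Derived Aggregation Strategies

Both strategies work in epochs with a growing parameter $k$. An epoch starts at a point $w$ and samples $k^2$ clients uniformly with replacement. It then applies Lemma 2 to their empirical distribution $q$ and obtains $\beta$.

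The first strategy, **FedCal**, gives (d). It finishes the epoch with $k$ plain rounds using
$$\alpha=\beta/\|\beta\|_1,\qquad\eta=\|\beta\|_1/(64Lk).$$
It idles if $\beta=0$.

The second, **FedCal-VR**, gives (c). With three further probes it forms
$$\hat g=v(\mathbf 1/N)+v(\beta)-v(q)\approx\frac1N\sum_is_ig_i+\sum_iq_i(1-s_i)g_i.\tag{2}$$
Only the missing work $1-s_i$ is sampled, which accounts for the factor $\delta^2$. The server then runs one epoch of SVRG [Johnson and Zhang (2013)] with $\hat g$ in place of $\nabla F(w)$. Growing samples in SVRG go back to Frostig et al. (2015).

## 3. Tackling Unknown Speeds in FL: The Practical Side

### 3.1 Discussion & Final Remarks

The strategies use the same kinds of messages as FedSoftMax: one scalar per client and one aggregate per round. Their advantage comes from treating changes in the losses as directional derivatives.

The results concern round complexity, and we report no experiments. The upper bounds rely on exact gradients, exact losses and very small probing steps. The lower bounds use real-valued speeds, and do not cover heterogeneity known to come only from integer step counts. When clients know and can correct their own speeds, FedNova avoids the costs proved here.

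### Further directions of research

**Proposed Research Question 1.** What is the minimax rate when gradients and losses are computed on mini-batches?

**Proposed Research Question 2.** Can a plain strategy attain the factor $\kappa\delta^2$ of Corollary 4?

## References

- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson (2025). Query efficient structured matrix learning. arXiv:2507.19290.
- A. Ben Mansour, G. Carenini, A. Duplessis (2023). Tackling computational heterogeneity in FL: a few theoretical insights. arXiv:2307.06283.
- K. Bonawitz et al. (2017). Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- Y. J. Cho, J. Wang, G. Joshi (2020). Client selection in federated learning. arXiv:2010.01243.
- R. Frostig, R. Ge, S. Kakade, A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
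- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53.
- R. Johnson, T. Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- S. Ling, T. Strohmer (2016). Self-calibration and bilinear inverse problems via linear least squares. arXiv:1611.04196.
- B. McMahan et al. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- M. Mohri, G. Sivek, A. T. Suresh (2019). Agnostic federated learning. *ICML*.
- G. Morishita (2026). Who trains matters. arXiv:2604.26604.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- J. Vaaler (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* 83.
- J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. arXiv:2007.07481.
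- S. Wang, M. Ji (2024). A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*.

## Appendix A. Proofs of the Lower Bounds

We may assume $\delta\le1/2$, at the cost of constants. Throughout this appendix $E_i=1$ and $w_0=0$, and we write $w=(x,z)$ with $x\in\mathbb R$. The aggregate is then
$$\bar w_t=w_t-\eta_t\sum_i\alpha_t^is_i\nabla F_i(w_t).$$

### A.1 Proof of Theorem 3(a)

We use a resisting oracle in the sense of Nemirovski and Yudin (1983). Take equally many labels $b_i=1$ and $b_i=-1$, and one label $0$ if $N$ is odd. Let $h(r)=r^2/2$ for $|r|\le1/2$, and $h(r)=|r|/2-1/8$ otherwise. For a unit vector $e\in\mathbb R^{T+1}$ and numbers $|\gamma_i|\le1$, define
$$F_i(x,z)=\frac L4\,h\big(x-b_i+\gamma_i\langle e,z\rangle\big)+\frac\mu2\big((x-b_i)^2+\|z\|^2\big).$$
These functions satisfy Assumptions 1–2, with $F_i^\star=0$ and $0<\Gamma_0\le L$.

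Run the strategy on the *null instance*, in which all $\gamma_i=0$ and all speeds equal $\bar s=1-\delta/2$. Denote its losses by $F_i^0$. Record the vectors $\alpha_t$ and $z_t$, and choose $e\perp z_1,\dots,z_T$.

Consider the polytope of all $u\in[-1,1]^N$ such that
$$\sum_{i:\,b_i=b}\alpha_t^iu_i=0\quad(t<T,\ b=\pm1),\qquad\sum_iu_i=0,\qquad u_i=0\text{ if }b_i=0.$$
It contains $0$ and is defined by at most $2T+2\le N/2$ equations. A vertex $u$ therefore has at least $N/2$ coordinates equal to $\pm1$. Set
$$s_i=\bar s+\delta u_i/2,\qquad\gamma_i=b_iu_i/(2s_i).$$

On the hyperplane $\langle e,z\rangle=0$ we have $F_i=F_i^0$ and
$$s_i\nabla F_i=\bar s\,\nabla F_i^0+u_i\Big[\frac\delta2\nabla F_i^0+\frac L8\,b_i\,h'(x-b_i)\,(0,e)\Big].$$
The bracket depends on $i$ only through $b_i$, so it cancels in every aggregate. By induction, the new instance produces the same run as the null instance. Hence $w_T$ lies in the hyperplane. There $F$ is even and convex, so $F(w_T)\ge F(0)$.

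On the other hand, since $\sum_iu_i=0$,
$$\sum_i\frac{u_i}{s_i}=-\sum_i\frac{\delta u_i^2}{2s_i\bar s}\le-\frac{\delta N}4.$$
At $(0,-\zeta e)$ with $0\le\zeta\le1/2$, every client with $b_i\ne0$ is in an affine part of $h$. Therefore
$$F(0,-\zeta e)-F(0)=\frac{L\zeta}{16N}\sum_i\frac{u_i}{s_i}+\frac{\mu\zeta^2}2\le-\frac{L\delta\zeta}{64}+\frac{\mu\zeta^2}2.$$
Taking $\zeta=\min\{1,\kappa\delta\}/64$ gives $\Delta(w_T)\ge2^{-13}L\min\{\delta,\kappa\delta^2\}$. ∎

### A.2 A matrix-vector lower bound

Let $T\ge1000$, $d=8T$ and $n=4Td$. Let $G\in\mathbb R^{d\times n}$ have independent standard Gaussian entries. Independently, let $s$ be uniform on $K=[1-2\delta/3,\,1-\delta/3]^n$, and put $S=\operatorname{diag}(s)$.

Consider a deterministic Borel procedure making the following adaptive queries, with their types in a fixed order:

- $T+1$ *left queries* $z\mapsto G^\top z$;
- $T$ *right queries* $a\mapsto GSa$;
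- $2T$ *scalar queries* $a\mapsto\langle a,s\rangle$.

It outputs $(r,z)\in\mathbb R^n\times\mathbb R^d$. With $\epsilon=10^{-5}$, we say that it *succeeds* if
$$\#\{i:|r_i|>1/3\}\ge n/2\qquad\text{and}\qquad\operatorname{dist}(Gr,\mathbb Rz)<\tfrac14\epsilon\delta\sqrt{nd}.\tag{3}$$

**Lemma 7.** *Every such procedure succeeds with probability at most $1/100$.*

**Proof.** *Step 1: reduction to noisy answers.* By the theorems of Lusin and Tietze, we can replace the finitely many maps defining the procedure by continuous ones, changing the run with arbitrarily small probability.

Now add independent $N(0,\sigma^2)$ noise to each coordinate of the right and scalar answers. For a continuous procedure, the output converges to the noiseless output as $\sigma\to0$. Condition (3) is open in $(r,z)$. By Fatou's lemma, it suffices to prove the bound for every Borel procedure and every $\sigma>0$.

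Append left queries at the output $z$ and at the $T$ right answers. Orthonormalize the left queries as they are made, substituting a fresh direction for any dependent query. We obtain $m=2T+2$ orthonormal queries, which form the columns of a matrix $Z$. Their answers are $Y=G^\top Z$.

Let $A$ and $B$ have the right and scalar queries as columns, and let $V$ and $u$ be the respective answers. The transcript $\omega=(Y,V,u)$ determines $Z,A,B,r,z$. With $Q=I-ZZ^\top$, we have $QV=0$ and $Qz=0$.

*Step 2: the likelihood.* We use Gaussian conditioning, as is usual for matrix-vector lower bounds [e.g. Braverman et al. (2020)]. Let $\varphi_\sigma$ denote the density of an array of independent $N(0,\sigma^2)$ variables. Let $G'$ be a fresh copy of $G$, and put $G_\omega=ZY^\top+QG'$. For any fixed $s$ and any nonnegative Borel function $\psi$,
$$\mathbb E[\psi(\omega,G)\mid s]=\int\varphi_1(Y)\,\varphi_\sigma(u-B^\top s)\;\mathbb E_{G'}\big[\psi(\omega,G_\omega)\,\varphi_\sigma(V-G_\omega SA)\big]\,d\omega.$$

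This follows by induction on the queries. A noisy query multiplies the integrand by its noise density. A new left query $e\perp Z$ splits $QG'$ into the independent parts $ee^\top G'$ and $(Q-ee^\top)G'$, and its answer $G'^\top e$ is standard Gaussian under $\mathbb E_{G'}$.

Since $QV=0$,
$$\|V-G_\omega SA\|_F^2=\|Z^\top V-Y^\top SA\|_F^2+\|QG'SA\|_F^2.$$
Integrating over $G'$ shows that the transcript has density
$$p(\omega\mid s)=\ell_\omega(Y^\top SA,\,B^\top s)\,\det(I+\sigma^{-2}A^\top S^2A)^{-(d-m)/2}\tag{4}$$
for some function $\ell_\omega$.

The same formula gives the law of $QG$ given $(s,\omega)$. In an orthonormal basis of the range of $Q$, its $d-m$ rows are independent $N(0,\Sigma)$ vectors, with $\Sigma=(I+\sigma^{-2}SAA^\top S)^{-1}$. Conditionally on $(s,\omega)$, therefore,
$$\|QGr\|^2\sim(r^\top\Sigma r)\,\chi^2_{d-m},\qquad r^\top\Sigma r\ge\operatorname{dist}(r,\operatorname{ran}SA)^2\ge\tfrac14\operatorname{dist}(S^{-1}r,\operatorname{ran}A)^2.\tag{5}$$

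*Step 3: the speeds remain uncertain.* Fix $\omega$ satisfying the first condition in (3), and a set $J$ of $n/2$ indices with $|r_i|>1/3$. Define
$$\mathcal S_\omega=\{s\in K:\operatorname{dist}(S^{-1}r,\operatorname{ran}A)\le\epsilon\delta\sqrt n\}.$$

For $s\in\mathcal S_\omega$, the vector $(1/s_i)_{i\in J}$ is within $3\epsilon\delta\sqrt n$ of a fixed subspace of dimension at most $T$. These vectors form a set of diameter at most $\delta\sqrt n$. Their projections on the subspace can thus be covered by $(3/\epsilon)^T$ balls of radius $\epsilon\delta\sqrt n$. Since $|s_i-s_i'|\le|1/s_i-1/s_i'|$, this splits $\mathcal S_\omega$ into at most $(3/\epsilon)^T$ pieces, each of diameter at most $8\epsilon\delta\sqrt n$ in the coordinates $J$.

The vectors $h$ supported on $J$ with $Y^\top\operatorname{diag}(h)A=0$ and $B^\top h=0$ form a space of dimension at least $n/2-mT-2T\ge Td$. Let $H$ be a subspace of it of dimension $Td=n/4$, and put $K'=[1-\delta,1]^n$. On any translate of $H$ that meets $K$, three facts hold.

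1. The section of $\mathcal S_\omega$ has volume at most $(3/\epsilon)^T(16\sqrt{2\pi e}\,\epsilon\delta)^{Td}$. Indeed, a $j$-dimensional ball of radius $R$ has volume at most $(R\sqrt{2\pi e/j})^j$.
2. The section of $K'$ has volume at least $(2\delta/3)^{Td}$. It contains a central section of a cube of side $2\delta/3$, and every central section of a unit cube has volume at least $1$ [Vaaler (1979)].
3. On the section of $K'$, the density (4) varies by a factor of at most $2^{Td}$. The factor $\ell_\omega$ is constant there, and $\frac14I\preceq S^2\preceq I$.

By Fubini's theorem,
$$\int_{\mathcal S_\omega}p(\omega\mid s)\,ds\le(3/\epsilon)^T(200\epsilon)^{Td}\int_{K'}p(\omega\mid s)\,ds.$$
Integrate over $\omega$ and use $\operatorname{vol}K'/\operatorname{vol}K=81^{Td}$. The probability that the first condition in (3) holds and $s\in\mathcal S_\omega$ is at most
$$(3\cdot10^5\cdot0.162^d)^T<1/200.$$

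Finally, $\chi^2_{d-m}<d/4$ has probability below $1/200$ by Chebyshev's inequality. Outside these two events, (5) and $\operatorname{dist}(Gr,\mathbb Rz)\ge\|QGr\|$ exclude (3). ∎

### A.3 Proof of Theorem 3(b)

Adding idle rounds and adjusting constants, we may assume $T\ge1000$ and $N\ge n$. Draw $G$ and $s$ as above, and fix $b\in\{\pm1\}^n$ with zero sum. Define $n$ client types, with speeds $s_i$, by
$$r(w)=x\mathbf 1-b+G^\top z/\sqrt d,\qquad F_i(w)=\frac L{20}\,r_i(w)^2+\frac\mu2\big((x-b_i)^2+\|z\|^2\big).$$
Take $\lfloor N/n\rfloor$ copies of each type. Give the remaining clients the loss $\frac\mu2\|w\|^2$ and speed $1$. Then all $F_i^\star=0$, we have $0<\Gamma_0\le L$, and for some $\theta\in[1/2,1]$,
$$F(w)=\frac{\theta L}{20n}\|r(w)\|^2+\frac\mu2\|w\|^2+\frac{\theta\mu}2.$$

Fix the seed of the strategy, and add up the coefficients of the copies of each type. One left query $G^\top z_t$ determines $r(w_t)$ and all the losses. The aggregate is determined by the right query $\alpha_t\circ r(w_t)$ and the scalar queries $\alpha_t$ and $(\alpha_t^i\,\partial_xF_i(w_t))_i$, where $\circ$ is the entrywise product. Lemma 7 thus applies to the output $(r(w_T),z_T)$.

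Let $P$ be the orthogonal projection onto $\mathbb R\mathbf 1+\operatorname{ran}G^\top$. Rotational invariance in $\mathbf 1^\perp$ gives $\mathbb E\|Pb\|^2=nd/(n-1)$. By Gaussian concentration, Markov's inequality and Lemma 7, the following hold together with probability at least $1/2$:

- every column of $G$ has norm at most $2\sqrt d$, so that Assumptions 1–2 hold;
- $\|G\|\le3\sqrt n$ and $\|Pb\|^2\le n/128$;
- condition (3) fails.

Work on this event, and write $r(w_T)=y-b$, where $Py=y$.

Suppose first that $\|y\|^2>n/8$. Then
$$\|r(w_T)\|^2-n\ge\|y\|^2-2\|y\|\,\|Pb\|\ge n/16,$$
so $\Delta(w_T)\ge F(w_T)-F(0)\ge L/640$.

Otherwise, at least $n/2$ coordinates satisfy $|r_i(w_T)|\ge1/2$. Since (3) fails, there is a unit vector $e\perp z_T$ with $\langle e,Gr(w_T)\rangle\ge\epsilon\delta\sqrt{nd}/4$. Along $(0,e)$, the quadratic $F$ has slope at least $cL\delta/\sqrt n$ at $w_T$, and curvature at most $\mu+L/d$. Hence
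$$\Delta(w_T)\ge\frac{c^2L^2\delta^2}{2n(\mu+L/d)}\ge c'L\,\frac{\delta^2\min\{\kappa,T\}}{T^2}.$$

Averaging over the seed and over the admissible pairs $(G,s)$ gives one admissible instance with the claimed expected error. ∎

## Appendix B. Proofs of the Upper Bounds & the Corollary

### B.1 Proof of Lemma 1

For $\eta\le1/L$, the local gradient map is nonexpansive, so successive local steps do not grow in length. All local iterates therefore stay within $\eta s_i\|\nabla F_i(w)\|$ of $w$, and
$$\|U_i(w,\eta)-w+\eta s_i\nabla F_i(w)\|\le L\eta^2s_i\|\nabla F_i(w)\|.\tag{6}$$

The server knows $M=\max_i\sqrt{2Lf_i(w)}$, which bounds every $\|g_i\|$. For $a\ne0$, take $\alpha=a/\|a\|_1$ and $\eta=\xi\|a\|_1$. By (6) and smoothness,
$$\frac{w-\bar w}\xi=v(a)+O(\xi),\qquad\frac{f_i(w)-f_i(\bar w)}\xi=\langle g_i,v(a)\rangle+O(\xi).$$
The implied constants depend only on $L$, $M$ and $\|a\|_1$. It remains to take $\xi$ small. ∎

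Since gradients are Lipschitz, finitely many successive probes with bounded $\|a\|_1$ can all be referred to the same point $w$, to any accuracy fixed in advance.

### B.2 Proof of Lemma 2

We combine a Gaussian sketch [Halko et al. (2011)] with Carathéodory's elimination. Put $\bar f=\sum_iq_if_i(w)$. If $\bar f=0$, take $\beta=0$. Otherwise define costs $m_i=1+f_i(w)/\bar f$, so that $\sum_iq_im_i=2$.

Split the support of $q$ into $k$ groups of size at most $k$. All probes have accuracy $\nu$. The parameters $\tau,\theta,\nu>0$ are chosen at the end.

*Sketching.* Draw a standard Gaussian matrix $\Xi\in\mathbb R^{k\times N}$, and probe the positive and negative parts of each row. This takes $2k$ rounds. Let $B$ be the matrix with rows $v(\Xi_j)^\top$. The server now has approximations of $B$ and of every $Bg_i$. Call the latter $y_i$.

For any vector $g$ we have $Bg=\Xi\,(s_l\langle g_l,g\rangle)_{l\le N}$. As $g$ ranges over the span of one group's gradients, the vectors $(s_l\langle g_l,g\rangle)_l$ form a fixed space of dimension at most $k$.

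Let $\mathcal A$ be the event that $\|\Xi x\|\ge\tau\|x\|$ on all $k$ of these spaces. A square Gaussian matrix is almost surely invertible, so $\Pr(\mathcal A)\to1$ as $\tau\to0$, at a rate depending only on $k$. On $\mathcal A$, every combination $g=\sum_ic_ig_i$ within one group satisfies
$$\|g\|^2\le\|c\|_1\max_i|\langle g_i,g\rangle|\le\frac{\|c\|_1\,\|Bg\|}{\tau(1-\delta)}.\tag{7}$$

*Elimination.* In each group, let $\lambda$ initially be the restriction of $q$. Suppose a unit vector $c$ supported on $\operatorname{supp}\lambda$ satisfies $\|\sum_ic_iy_i\|<\theta$. Choose its sign so that $\sum_ic_im_i\le0$, which forces a negative entry. Move $\lambda$ along $c$ until a coordinate vanishes, and repeat.

The cost $\sum_i\lambda_im_i$ never increases, so $\|\lambda\|_1\le2$ throughout. There are at most $k$ moves, each of length at most $4$. Hence $\sum_i\lambda_iy_i$ changes by at most $4k\theta$. If the final support $J$ is nonempty, the matrix $(y_i)_{i\in J}$ has least singular value at least $\theta$.

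*Identification.* For each group, probe the indicator vector of $J$ and multiply the answer by the approximation of $B$. This gives $\sum_{i\in J}s_iy_i$ up to an error $O(\nu)$. Least squares, followed by clipping to $[1-\delta,1]$, gives $\hat s_i=s_i+O(\nu/\theta)$. The implied constants depend only on quantities known to the server.

Set $\beta_i=\lambda_i/\hat s_i$ on $J$, and $\beta_i=0$ for all other clients. For small $\nu$ we have $\beta_is_i\le2\lambda_i$. Summing over the groups gives $\sum_i\beta_is_im_i\le4$, which proves the last two claims of the lemma.

*Error.* Within a group, the error $g=\sum_i(\beta_is_i-q_i)g_i$ has coefficients of $\ell_1$-norm at most $5$. It satisfies $\|Bg\|\le5k\theta$ for small $\nu$. By (7), the total error on $\mathcal A$ is at most
$$5k\sqrt{\frac{k\theta}{\tau(1-\delta)}}.$$
Off $\mathcal A$, it is at most $5M$.

Choose $\tau$, then $\theta$, then (after drawing $\Xi$) $\nu$ small enough that the mean squared error is at most $\varepsilon^2$. ∎

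### B.3 Scheduling the epochs

Suppose that an epoch with integer parameter $k\ge k_0\ge1$ costs $O(k+k_1)$ rounds and satisfies
$$\mathbb E[\Delta(w^+)\mid w]\le\varrho\,\Delta(w)+a/k^2,\qquad\varrho\in[1/2,1).$$
Run $J$ epochs, indexed backwards by $j=J-1,\dots,0$, with parameters $\lceil\max\{k_0,\bar k\varrho^{j/4}\}\rceil$.

The total cost is $O\big(J(k_0+k_1)+\bar k/(1-\varrho)\big)$. The final expected error is at most $\varrho^J\Delta(w_0)+a\bar k^{-2}\sum_j\varrho^{j/2}$. Take $J=\lfloor cT/(k_0+k_1)\rfloor$ and $\bar k=c(1-\varrho)T$, and idle in unused rounds. Then
$$\mathbb E\Delta(w_T)\le2\exp\Big(-\frac{c(1-\varrho)T}{k_0+k_1}\Big)\Gamma_0+\frac{Ca}{(1-\varrho)^3T^2}.\tag{8}$$

### B.4 Proof of Theorem 3(c)

We use the following case of Theorem 1 of Johnson and Zhang (2013). Let $\tilde F$ be a $\mu$-strongly convex average of convex $L$-smooth functions $\tilde F_i$. Starting from $x_0=w$, iterate
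$$x_{j+1}=x_j-\tfrac1{66L}\big(\nabla\tilde F_i(x_j)-\nabla\tilde F_i(w)+\nabla\tilde F(w)\big),$$
with a fresh uniform index $i$ at each step. Let $w^+$ be uniform among the first $\lceil2178\kappa\rceil$ iterates. Then $\mathbb E\tilde\Delta(w^+)\le\tilde\Delta(w)/16$, where $\tilde\Delta=\tilde F-\min\tilde F$.

Apply this to $\tilde F_i=F_i+\langle e,\cdot\rangle$ with $e=\hat g-\nabla F(w)$, so that $\nabla\tilde F(w)=\hat g$. Each step needs two individual gradients. Each of these costs $O(1)$ rounds, by Lemma 2 with $k=1$ followed by a probe. An epoch thus costs $O(k+\kappa)$ rounds.

First suppose that these gradients and the approximation in (2) are exact. Then $\hat g$ is unbiased, and (1) gives
$$\mathbb E\|e\|^2\le2L\delta^2(\Gamma+\Delta(w))/k^2.$$
Let $w^\star$ minimize $F$. Strong convexity gives $|\langle e,x-w^\star\rangle|\le\Delta(x)+\|e\|^2/(2\mu)$ for all $x$. Hence $\tilde\Delta\le2\Delta+\|e\|^2/\mu$ and, by symmetry, $\Delta\le2\tilde\Delta+\|e\|^2/\mu$. For $k\ge4\sqrt\kappa$ we obtain
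$$\mathbb E\Delta(w^+)\le\frac{\Delta(w)}4+\frac{2\,\mathbb E\|e\|^2}\mu\le\frac{\Delta(w)}2+\frac{4\kappa\delta^2\Gamma}{k^2}.$$
Now (8) gives the first bound.

For the variant, take $q=\mathbf 1/N$ and $k=\lceil\sqrt N\rceil$ in every epoch. Then $e=0$, and each epoch divides the expected error by at least $4$.

It remains to account for the inexact estimates. Couple the exact and the implemented algorithms through the same sampled indices. The exact recursion is Lipschitz in its earlier iterates, and the implementation adds errors of root mean square $O(\varepsilon/L)$. The two outputs therefore differ in $L^2$ by at most $C_T\varepsilon/L$, where $C_T$ depends only on $T$. Smoothness gives $\Delta(x')\le2\Delta(x)+L\|x-x'\|^2$. The server observes $\Gamma_0$, so it can choose $\varepsilon$ to make the extra term at most $e^{-T}\Gamma_0$. ∎

### B.5 Proof of Theorem 3(d)

Consider an epoch of FedCal started at $w$. Put
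$$\lambda_i=\beta_is_i,\qquad g=\sum_i\lambda_ig_i,\qquad h=\frac1{64L},\qquad\epsilon_k=\frac1{(1-\delta)k},$$
and assume $k\ge23\sqrt\kappa/(1-\delta)$. With $\bar f=\sum_iq_if_i(w)$, Lemma 2 and (1) give
$$L\eta\le\epsilon_k\le1,\qquad\sum_i\lambda_i\le4,\qquad\sum_i\lambda_i\|g_i\|\le4\sqrt{2L\bar f}.$$

By (6), each of the last $k$ rounds maps the current model $x$ to $x-\frac hk(g+r)$, where
$$\|r\|\le8L\|x-w\|+4\epsilon_k\sqrt{2L\bar f}.$$
These rounds start within $\varepsilon$ of $w$. Let $b=4\epsilon_k\sqrt{2L\bar f}+\varepsilon/h$, and let $R$ be the largest distance from $w$ that they reach. Then $R\le h(\|g\|+b+8LR)$, so $8LR\le(\|g\|+b)/7$.

Put $e=g-\nabla F(w)$. The epoch therefore ends at $w^+=w-h(\nabla F(w)+r')$, where
$$\|r'\|\le\tfrac17\|\nabla F(w)\|+\tfrac87(\|e\|+b).$$
Smoothness and (1) yield
$$\Delta(w^+)\le\Delta(w)-\tfrac h2\|\nabla F(w)\|^2+\tfrac h2\|r'\|^2\le\Big(1-\frac1{128\kappa}\Big)\Delta(w)+3h\big(\|e\|^2+b^2\big).$$

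We have $\mathbb E\bar f=\Gamma+\Delta(w)$, a quantity the server observes. The sampling variance of $\sum_iq_ig_i$ is at most $2L(\Gamma+\Delta(w))/k^2$. The server can thus choose $\varepsilon$ so that
$$\mathbb E\big(\|e\|^2+b^2\big)\le40L\epsilon_k^2\,(\Gamma+\Delta(w)).$$
Since $2\epsilon_k^2\le1/(256\kappa)$, we conclude that
$$\mathbb E\Delta(w^+)\le\Big(1-\frac1{256\kappa}\Big)\Delta(w)+\frac{2\Gamma}{(1-\delta)^2k^2}.$$
An epoch consists of $4k$ plain rounds, so (8) with $k_1=0$ completes the proof. ∎

### B.6 Proof of Corollary 4

In the stated range, $T\ge\kappa$ and $e^{-cT/\kappa}\le C\kappa\delta^2/T^2$. Since $\Gamma\le\Gamma_0$, parts (b) and (c) of Theorem 3 match up to absolute constants. ∎
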